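# Convergence of an Extrapolated Regularized Euclidean Residual Algorithm for Nonlinear Least-Squares with Bounded Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variant of the Regularized Euclidean Residual method is analysed, in which regularized Gauss–Newton steps are combined with recursive secant extrapolation. It uses no problem constants. If the Jacobian $J$ of the residual $F$ is bounded and uniformly continuous, Cauchy steps suffice for global convergence to first-order critical points. If $\|J\|\le\kappa_{\rm J}$, $J$ is $L$-Lipschitz and the subproblems are solved to a computable accuracy, a point with $\|F\|\le\epsilon_F$ or $\|J^TF\|<\epsilon\|F\|$ is found in
$$O\Big(K\,2^{-c\sqrt{\log K}/\kappa}+\kappa+\log\log\big(4+\epsilon^2/(L\epsilon_F)\big)\Big)$$
evaluations, in any dimension and without rank assumptions. Here $K=\max[1,L\|F(x_0)\|/\epsilon^2]$, $\kappa=\kappa_{\rm J}/\epsilon\ge1$, and $c>0$ is a small absolute constant. For fixed $\kappa$ this is sublinear in $K$, whereas the best previous bound, known to be optimal when $J$ may be arbitrarily large, is linear. For square systems whose Jacobians also have all singular values at least $\epsilon$, a second variant reduces the first term to $K^{1-c/\kappa^2}$. A lower bound shows that, for underdetermined problems in high dimension, no deterministic method improves on the order $K$ once $\kappa\ge18\sqrt{\log_2K}$.

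**Keywords:** nonlinear least-squares, systems of nonlinear equations, regularization, extrapolation, global convergence, evaluation complexity.

## 1 Introduction

Given a continuously differentiable function $F:\mathbb R^n\to\mathbb R^m$ with Jacobian $J$, we consider the problem
$$\min_{x\in\mathbb R^n}\ \phi(x)\stackrel{\rm def}{=}\|F(x)\|, \tag{1.1}$$
which includes the solution of the system $F(x)=0$. Its first-order critical points are the zeros of $g(x)=J(x)^TF(x)$. We write $\chi(x)=\|g(x)\|/\phi(x)$ for the norm of the gradient of $\phi$, with $\chi(x)=0$ at roots. Following Cartis, Gould and Toint (2013), we accept $x$ as an approximate solution if
$$\phi(x)\le\epsilon_F\qquad\text{or}\qquad\chi(x)<\epsilon. \tag{1.2}$$
If $\chi\ge\nu>0$ away from the roots, the choice $\epsilon=\nu$ leaves only the first alternative. This happens, for instance, when $m\le n$ and the singular values of $J$ are everywhere at least $\nu$.

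Nesterov (2007) proposed computing steps for (1.1) by minimizing the norm of the linearized residual plus a quadratic term. Under the singular-value condition just mentioned, with $\epsilon=\nu$ and an $L$-Lipschitz Jacobian, his method needs $O(K+\Lambda)$ iterations, where
$$K=\max\left[1,\frac{L\phi(x_0)}{\epsilon^2}\right],\qquad \Lambda=\log_2\log_2\left(4+\frac{\epsilon^2}{L\epsilon_F}\right). \tag{1.3}$$
The term $K$ is the length of the global phase, and $\Lambda$ that of the quadratically convergent phase.

Bellavia, Cartis, Gould, Morini and Toint (2010) developed this proposal into the Regularized Euclidean Residual (RER) algorithm, which allows inexact steps. Their Theorem 3.8 shows that $g(x_k)\to0$ when the Jacobian is bounded and uniformly continuous along the iterations, and gives convergence to roots under a rank condition. They also proved quadratic convergence at roots with a full-rank Jacobian, and asked whether Nesterov's complexity results survive inexact subproblem solution.

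Since then, Bellavia and Morini (2015) have replaced the local rank condition by an error bound. Cartis, Gould and Toint (2011) obtained $O(\epsilon^{-2})$ bounds for a model-based criticality measure, and Onwunta and Royer (2023), among others, have studied Levenberg–Marquardt methods under the test (1.2). The closest work to ours is that of Yudin and Gasnikov (2026). They prove the $O(K+\Lambda)$ bound under the condition $\chi\ge\nu$, and treat inexact steps. They also show that the term $K$ is optimal among methods that move in the span of the Jacobian rows seen so far.

The problem class in that lower bound places no restriction on $\|J\|$, while the convergence theory of RER assumes that $\|J\|\le\kappa_{\rm J}$. We show that this assumption makes a shorter global phase possible. Let $\kappa=\kappa_{\rm J}/\epsilon\ge1$ and
$$\Psi(K)\stackrel{\rm def}{=}K\,2^{-\sqrt{\log_2K}/(4400\kappa)}. \tag{1.4}$$
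Our results are the following.

- For any $m$ and $n$, and a bounded, uniformly continuous Jacobian, an extrapolated variant of RER with Cauchy steps satisfies $g(x_k)\to0$. It also obeys an explicit evaluation bound (Theorem 3.5).
- If the Jacobian is also Lipschitz continuous and the steps are more accurate, the variant achieves (1.2) in $O(\Psi(K)+\kappa+\Lambda)$ evaluations (Theorem 4.3). No rank or error-bound condition is needed, even for the doubly logarithmic term.
- If in addition $m=n$ and $\|J^{-1}\|\le1/\epsilon$ everywhere, a second variant needs $O(K^{1-1/(500\kappa^2)}+\Lambda)$ evaluations. The exponent can be made arbitrarily small when $\kappa$ is close enough to one (Theorem 4.6).
- The ratio $\Psi(K)/K$ tends to zero whenever $\kappa=o(\sqrt{\log K})$. This threshold has the right order: for $m=1$, large $n$ and $\kappa\ge18\sqrt{\log_2K}$, every deterministic method needs a multiple of $K$ evaluations in the worst case (Theorem 5.2).

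The gain concerns moderately conditioned problems that are strongly nonlinear or are started far from a solution. It does not change the exponent of $\epsilon$ when $\epsilon\to0$ on a fixed problem, and our constants are too small to suggest a practical speed-up. Because extrapolated points leave the path of the iterates, we impose our assumptions on all of $\mathbb R^n$.

Several ingredients are borrowed. The model and its Cauchy estimate come from Nesterov (2007) and Bellavia et al. (2010). Secant predictors are standard in continuation methods (Allgower and Georg, 1990). The principle that a Lipschitz curve in a Euclidean space is nearly straight at most scales is familiar from the affine approximation of Lipschitz maps (Bates, Johnson, Lindenstrauss, Preiss and Schechtman, 1999). Our lower bound uses the zero-chain and resisting-oracle technique as presented by Carmon, Duchi, Hinder and Sidford (2020), applied to a new function with small gradients.

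Section 2 describes the method and Section 3 gives its global analysis. Section 4 considers more accurate steps and square systems, Section 5 gives examples of slow convergence, and Section 6 concludes.

Norms are Euclidean, and $\phi_k$, $g_k$ and $\chi_k$ denote values at $x_k$. One *evaluation* returns $F$ and $J$ at one point. Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

## 2 The method

At a point $x$ with $g(x)\ne0$, and for $\sigma>0$, we use the model
$$m(p)=\|F(x)+J(x)p\|+\sigma\|p\|^2. \tag{2.1}$$
This is the RER model with its optional second regularization parameter set to zero. For now we only require the Cauchy condition
$$m(p)\le\min_{t\ge0}m(-tg(x)). \tag{2.2}$$

**Lemma 2.1** (Bellavia et al., 2010, Lemma 3.3). *If $g(x)\neq0$ and (2.2) holds, then*
$$\phi(x)-m(p)\ge\min\left[\frac{\chi(x)^2}{8\sigma},\ \frac{\chi(x)^2\phi(x)}{4\|J(x)\|^2}\right]>0.$$

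The procedure below tries to reduce $\phi$ by $2^j\Delta$. It obtains the first half of this reduction recursively, and then repeats the whole displacement just made. The extrapolated point is kept if making up its shortfall is expected to cost much less than the first half did.

> **Algorithm 2.1: Descend$(j,x)$**
>
> The parameters $\tau>0$, $\Delta>0$ and $\alpha\in[\frac34,1]$ are common to all recursive calls. Set $\ell=16\Delta/\tau$ and $\sigma=\tau/(8\ell)$.
>
> **If $j=0$ (elementary step):** Compute $p$ satisfying (2.2), and evaluate at $z=x+\min[1,\ell/\|p\|]\,p$. Return $z$ if $\phi(z)\le\phi(x)-\Delta$. Otherwise declare *failure*.
>
> **If $j\ge1$:**
>
> **Step 1:** Compute $y=\text{Descend}(j-1,x)$. Let $N_1$ be the number of elementary steps used by this call.
>
> **Step 2:** Evaluate at $\hat y=2y-x$. Let $i$ be the smallest nonnegative integer such that
> $$\phi(\hat y)-2^i\Delta\le\phi(y)-2^{j-1}\Delta. \tag{2.3}$$
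>
> **Step 3:** If $i<j$ and $16\cdot2^{\alpha i}\le N_1$, return $\text{Descend}(i,\hat y)$. Otherwise return $\text{Descend}(j-1,y)$.

We call $j$ the *depth* of a call, and say that a call is *completed* once it has returned a point. Suitable values of the depth and of $\alpha$ depend on unknown constants. The main algorithm therefore tries them in rounds of increasing cost.

> **Algorithm 2.2: Extrapolated RER (XRER) Algorithm**
>
> A point $x_0$ is given. Set $\tau_0=\chi_0$. For $k=0,1,\dots$, while $g_k\ne0$:
>
> **Step 1:** For $s=0,1,\dots$ and, for each $s$, for $t=0,\dots,\lfloor s/8\rfloor$, run $\text{Descend}(D,x_k)$ with
> $$D=s+t,\qquad \tau=\tau_k,\qquad \Delta=2^{-D-1}\phi_k,\qquad \alpha=\frac{s-t}{s+t},$$
> where $\alpha=1$ if $s=0$. Abandon a run at its first failure, or after $10\cdot2^{s-t}$ evaluations.
>
> Leave Step 1 as soon as any evaluated point $z$ satisfies
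> $$\phi(z)\le\tfrac12\phi_k,\qquad\text{or}\qquad\phi(z)\le\phi_k\ \text{ and }\ \chi(z)<\tau_k. \tag{2.4}$$
> This test takes precedence over failure.
>
> **Step 2:** Set $x_{k+1}=z$. Set $\tau_{k+1}=\tau_k$ if $\chi_{k+1}\ge\tau_k$, and $\tau_{k+1}=\min[\frac12\tau_k,\chi_{k+1}]$ otherwise.

By construction, $\tau_k\le\chi_k$. The sequences $\{\phi_k\}$ and $\{\tau_k\}$ are nonincreasing, and each iteration at least halves one of them. We record three further properties.

**Lemma 2.2**

*i) A completed call Descend$(j,x)$ returns $z$ with $\phi(z)\le\phi(x)-2^j\Delta$.*

*ii) At any time during a run of depth $D$, all elementary steps made so far, except possibly the last, belong to disjoint completed calls with distinct depths smaller than $D$. The number of evaluations is at most twice the number of elementary steps.*

*iii) Every elementary step of iteration $k$ starts from a point $x$ such that*
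$$\tfrac12\phi_k<\phi(x)\le\phi_k\qquad\text{and}\qquad\chi(x)\ge\tau_k. \tag{2.5}$$

**Proof.** Part i) follows by induction from (2.3).

For ii), consider the moment at which the latest elementary step began. The calls then in progress have strictly decreasing depths. One of depth $j\ge1$ has at most one completed direct subcall, and that subcall has depth $j-1$. Moreover, each elementary step is followed by at most one extrapolation before the next elementary step.

For iii), an accepted extrapolation has $i\le j-1$, so that $\phi(\hat y)\le\phi(y)$. Together with i), this shows that every call starts from a point with $\phi\le\phi_k$. This point is either $x_k$ or an evaluated point that did not satisfy (2.4). □

## 3 Global Convergence Analysis

We use the following two assumptions.

**Assumption 3.1** *$\|J(x)\|\le\kappa_{\rm J}$ for all $x\in\mathbb R^n$.*

**Assumption 3.2** *$J$ is uniformly continuous on $\mathbb R^n$.*

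Assumption 3.1 implies that $\phi$ is $\kappa_{\rm J}$-Lipschitz and that $\chi\le\kappa_{\rm J}$. We write $\lambda=\kappa_{\rm J}/\tau$ and $\lambda_k=\kappa_{\rm J}/\tau_k\ge1$. We first examine a single elementary step.

**Lemma 3.1** *Suppose that Assumption 3.1 holds, that $\chi(x)\ge\tau$, and that $\|J(x')-J(x)\|\le\tau/16$ whenever $\|x'-x\|\le\ell$. If $\|p\|\ge\ell$ or $\phi(x)\ge8\lambda^2\Delta$, then the elementary step from $x$ does not fail.*

**Proof.** Since $\|z-x\|\le\ell$,
$$\phi(z)\le\|F(x)+J(x)(z-x)\|+\tau\ell/16,$$
and the last term equals $\Delta$. It is thus enough to bound the first term by $\phi(x)-2\Delta$.

Suppose that $\|p\|\ge\ell$. From $m(p)\le\phi(x)$ we have $\|F(x)+J(x)p\|\le\phi(x)-\sigma\|p\|^2$. Convexity then gives
$$\|F(x)+J(x)(z-x)\|\le\phi(x)-\sigma\ell\|p\|\le\phi(x)-\sigma\ell^2=\phi(x)-2\Delta.$$
Otherwise $z-x=p$, and Lemma 2.1 gives $\phi(x)-m(p)\ge\min[16\Delta,\phi(x)/(4\lambda^2)]\ge2\Delta$. □

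The next lemma is the centre of the analysis. An accepted extrapolation saves work, but may lengthen the displacement. A rejected one reveals that the two halves of the displacement differ, which shortens their sum relative to their lengths. We control both effects with one quantity.

**Lemma 3.2** *Suppose that Assumption 3.1 holds, that $\lambda\ge1$, and that $a=1-\alpha$ satisfies*
$$a\lambda\sqrt D\le\frac1{1100}. \tag{3.1}$$
*Then every completed call of depth $j\le D$ uses at most $3\cdot2^{\alpha j}$ elementary steps.*

**Proof.** We may assume that $D\ge1$. For a completed call of depth $j$ that goes from $x$ to $z$ in $N$ elementary steps, define
$$v=\frac{z-x}{2^j\ell},\qquad w=\frac N{2^{\alpha j}},\qquad E=\|v\|^2+w.$$
We prove by induction that
$$E\le\beta_j\stackrel{\rm def}{=}2+j(1027a\lambda)^2+64a(1-2^{-j}). \tag{3.2}$$
This suffices, because (3.1) gives $\beta_j<3$ for $j\le D$.

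For $j=0$ we have $\|v\|\le1$ and $w=1$. Now let $j\ge1$. Use the subscripts 1 and 2 for the calls made in Steps 1 and 3, and set $u=2^{i-j+1}$. By the induction hypothesis, $\|v_1\|^2$, $\|v_2\|^2$, $w_1$ and $w_2$ are at most 3. The inequality $16\cdot2^{\alpha i}\le N_1$ reads $16u^\alpha\le w_1$, and it forces $u<1$, hence $i<j$. The extrapolation is therefore accepted if and only if $16u^\alpha\le w_1$.

*Case 1: the extrapolation is accepted.* Then $u\le u^\alpha\le w_1/16$, and
$$v=v_1+\tfrac12uv_2,\qquad w=2^{-\alpha}(w_1+u^\alpha w_2).$$
It follows that
$$\|v\|^2\le\|v_1\|^2+3u+\tfrac34u^2\le\|v_1\|^2+\tfrac14w_1,\qquad w\le2^{-3/4}\,\tfrac{19}{16}\,w_1\le\tfrac34w_1.$$
Thus $E\le E_1\le\beta_{j-1}$.

*Case 2: the extrapolation is rejected.* Let $\theta=\|v_1-v_2\|$. Since $\hat y-z=(y-x)-(z-y)$, we have $\|\hat y-z\|=2^{j-1}\ell\theta$. If $i\ge1$, the minimality of $i$ and Lemma 2.2 i) give
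$$2^{i-1}\Delta<\phi(\hat y)-\phi(y)+2^{j-1}\Delta\le\phi(\hat y)-\phi(z)\le\kappa_{\rm J}2^{j-1}\ell\theta,$$
that is, $u<32\lambda\theta$. If $i=0$, then $u=2^{1-j}$.

We also have $u^\alpha\le2u+2a$. This is clear if $a=0$. If $a>0$ and $u\ge2^{-1/a}$, then $u^{-a}\le2$. If $u<2^{-1/a}$, then $u^{1-a}\le2^{1-1/a}\le2a$. Combining these facts with the rejection, we obtain
$$w_1<16u^\alpha\le1024\lambda\theta+64\cdot2^{-j}+32a. \tag{3.3}$$

The rejection gives no direct bound on $w_2$. However, writing $\beta=\beta_{j-1}$,
$$w_2-w_1=E_2-E_1+\|v_1\|^2-\|v_2\|^2\le\beta-E_1+4\theta. \tag{3.4}$$
Now $v=\frac12(v_1+v_2)$ and $w=2^a\cdot\frac12(w_1+w_2)$, with $2^a\le1+a$. The parallelogram identity and (3.4) yield
$$\begin{aligned}
E&\le\tfrac12(E_1+E_2)-\tfrac14\theta^2+\tfrac a2(w_1+w_2)\\
&\le\tfrac12(E_1+\beta)+\tfrac a2(\beta-E_1)-\tfrac14\theta^2+a(w_1+2\theta)\\
&\le\beta-\tfrac14\theta^2+a(w_1+2\theta).
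\end{aligned}$$
Substituting (3.3), using $\lambda\ge1$ and maximizing over $\theta$, we conclude that
$$\begin{aligned}
E&\le\beta-\tfrac14\theta^2+1026a\lambda\theta+32a^2+64a2^{-j}\\
&\le\beta+(1026a\lambda)^2+32a^2+64a2^{-j}\le\beta_j. \qquad\Box
\end{aligned}$$

We call a depth $D$ *safe* at iteration $k$ if, with $\tau=\tau_k$ and $\Delta=2^{-D-1}\phi_k$, every elementary step from a point satisfying (2.5) either does not fail or produces a point satisfying (2.4). For these parameters,
$$\ell=\frac{8\phi_k}{2^D\tau_k}. \tag{3.5}$$

**Lemma 3.3** *Suppose that Assumption 3.1 holds and that $D$ is safe at iteration $k$. Then this iteration ends after at most $80\cdot2^{D-\sqrt D/(2200\lambda_k)}$ evaluations.*

**Proof.** Let $t=\lfloor\sqrt D/(2200\lambda_k)\rfloor$ and $s=D-t$. Then $t\le s/8$, the run indexed by $(s,t)$ satisfies (3.1), and $\alpha D=s-t$.

Suppose that this run is reached. By Lemmas 2.2 ii) and 3.2, its number of elementary steps never exceeds
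$$1+3\sum_{j=0}^{D-1}2^{\alpha j}<5\cdot2^{\alpha D},$$
where we used $\alpha\ge\frac34$. Its evaluation budget is therefore never exhausted. By Lemma 2.2 iii) and the safety of $D$, it is not abandoned through failure either. The recursion is finite, and its output would satisfy $\phi\le\phi_k-2^D\Delta=\frac12\phi_k$. Hence (2.4) is met during this run at the latest.

The runs with first index $s'$ together cost at most $20\cdot2^{s'}$ evaluations. The iteration thus costs at most $40\cdot2^s$, which gives the result. □

Now fix $\epsilon\in(0,\kappa_{\rm J}]$ and $\epsilon_F\in(0,\phi_0]$, and recall that $\kappa=\kappa_{\rm J}/\epsilon$. Let $\mathcal I$ be the set of indices $k$ such that none of $x_0,\dots,x_k$ satisfies (1.2). By induction on Step 2 of Algorithm XRER,
$$\tau_k\ge\tfrac12\epsilon\quad\text{and}\quad\lambda_k\le2\kappa\qquad(k\in\mathcal I). \tag{3.6}$$

**Lemma 3.4** *Suppose that Assumption 3.1 holds, and let $C,K\ge1$. Let $\mathcal I'\subseteq\mathcal I$ be a set of iterations, each having a number $R_k$ with*
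$$1\le R_k\le CK\,\frac{\phi_k}{\phi_0}\,\frac{\epsilon}{2\tau_k}$$
*such that all depths with $2^D\ge R_k$ are safe. Then these iterations together use $O(C\,\Psi(K))$ evaluations.*

**Proof.** The inequality $\sqrt r\le\frac12(1+r)$, applied to $r=\log_2(K''/K')$, gives
$$\Psi(K')\le2\sqrt{K'/K''}\,\Psi(K'')\qquad(1\le K'\le K''). \tag{3.7}$$
Let $h_k=\lfloor\log_2(\phi_0/\phi_k)\rfloor$ and $e_k=\lfloor\log_2(2\tau_k/\epsilon)\rfloor$. These are nonnegative integers. The pairs $(h_k,e_k)$ are distinct, because $h_k$ is nondecreasing, $e_k$ is nonincreasing, and every iteration changes one of them.

The smallest $D$ with $2^D\ge R_k$ satisfies $2^D\le2CK2^{-h_k-e_k}$. By Lemma 3.3, (3.6) and (3.7), iteration $k$ costs at most
$$80\,\Psi(2^D)\le160\cdot2^{-(h_k+e_k)/2}\,\Psi(2CK).$$
It remains to use $\Psi(2CK)\le2C\Psi(K)$ and to sum over all pairs. □

We can now state the global convergence result.

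**Theorem 3.5** *Suppose that Assumptions 3.1 and 3.2 hold.*

*i) Every iteration of Algorithm XRER is finite. Either the algorithm stops with $g_k=0$, or $\lim_{k\to\infty}\|g_k\|=0$. If $m\le n$ and $J$ has full rank at some limit point, then all limit points are roots of $F$.*

*ii) Let $\delta>0$ be such that $\|J(x')-J(x)\|\le\epsilon/32$ whenever $\|x'-x\|\le\delta$, and let $K_\delta=\max[1,\phi_0/(\epsilon\delta)]$. Then an iterate satisfying (1.2) is found within*
$$O\left(\Psi(K_\delta)+\kappa^2\log_2\frac{2\phi_0}{\epsilon_F}\right)$$
*evaluations.*

**Proof.** i) By Lemma 3.1, (3.5) and uniform continuity, all sufficiently large depths are safe. Each iteration is therefore finite by Lemma 3.3.

If $\phi_k$ is halved infinitely often, then $\|g_k\|\le\kappa_{\rm J}\phi_k\to0$. Otherwise $\chi_{k+1}<\tau_k$ and $\tau_{k+1}\le\frac12\tau_k$ for all large $k$, so that $\|g_{k+1}\|\le\phi_0\tau_k\to0$. At a limit point where $J$ has full row rank, $g=0$ implies $F=0$. Monotonicity then gives $\phi_k\to0$.

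ii) Let $k\in\mathcal I$ and $R_k=8\phi_k/(\tau_k\delta)$. Every depth with
$$2^D\ge\max[R_k,8\lambda_k^2]$$
is safe by Lemma 3.1. Indeed, $\ell\le\delta$ by (3.5), $\epsilon/32\le\tau_k/16$ by (3.6), and $\phi(x)>2^D\Delta$ by (2.5).

Lemma 3.4 with $C=16$ bounds the cost of the iterations with $R_k\ge8\lambda_k^2$. Each other iteration costs $O(\lambda_k^2)$. For a fixed value of $\lfloor\log_2(\phi_0/\phi_k)\rfloor$, the successive $\lambda_k$ at least double and never exceed $2\kappa$, so their squares sum to $O(\kappa^2)$. At most $\log_2(2\phi_0/\epsilon_F)$ such values occur. □

## 4 Beyond the Cauchy Point

The logarithmic term in Theorem 3.5 comes from the use of Cauchy steps. We now improve it with better steps and a smoother Jacobian.

**Assumption 4.1** *$J$ is Lipschitz continuous on $\mathbb R^n$ with constant $L>0$.*

**Assumption 4.2** *In every elementary step, $p$ satisfies (2.2) and lies in the range of $J(x)^T$. Moreover, either $F(x)+J(x)p=0$ or $\|\nabla m(p)\|\le\tau/4$.*

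The exact minimizer of the model satisfies Assumption 4.2. So does the Krylov step of Bellavia et al. (2010, Section 4.3), when stopped with tolerance $\tau/4$.

### 4.1 Evaluation complexity

A short accurate step must produce either a small gradient or a small residual.

**Lemma 4.1** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold, and consider an elementary step with $\|p\|<\ell$, so that $z=x+p$.*

*i) If $L\ell\le\tau/4$, then $\phi(z)\le\phi(x)$.*

*ii) If $\chi(z)\ge\tau'\ge\tau$ and $L\|p\|\le\tau'/4$, then $\phi(z)\le3(\kappa_{\rm J}/\tau')L\|p\|^2$.*

**Proof.** Let $r=F(x)+J(x)p$ and $e=\|F(z)-r\|\le\frac12L\|p\|^2$. In case i) we have $\sigma\ge L/2$, so that $\phi(z)\le m(p)\le\phi(x)$.

For ii), $\nabla m(p)=J(x)^Tr/\|r\|+2\sigma p$ when $r\neq0$. Hence
$$\|J(x)^Tr\|\le(\tau/4+2\sigma\ell)\|r\|=\tfrac12\tau\|r\|,$$
and this also holds when $r=0$. Consequently
$$\tau'\phi(z)\le\|g(z)\|\le\tfrac12\tau'(\phi(z)+e)+\kappa_{\rm J}e+L\|p\|\phi(z).$$
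Since $\tau'\le\kappa_{\rm J}$, we deduce that $\frac14\tau'\phi(z)\le\frac32\kappa_{\rm J}e$. □

From now on, let
$$R_k=\frac{128L\phi_k}{\tau_k^2},\qquad Q_k=\sqrt{3\lambda_kR_k}.$$

**Lemma 4.2** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold. Then every depth with $2^D\ge\max[R_k,Q_k]$ is safe at iteration $k$. If $Q_k\le1$, the iteration uses one evaluation, $\|x_{k+1}-x_k\|\le8\phi_k/\tau_k$, and*
$$\tau_{k+1}\le\tfrac12\tau_k\qquad\text{or}\qquad\phi_{k+1}\le\tfrac12Q_k^2\phi_k. \tag{4.1}$$

**Proof.** By (3.5),
$$L\ell\le\frac{\tau_k}{16}\qquad\text{and}\qquad3\lambda_kL\ell^2=\frac{Q_k^2}{4^D}\,\frac{\phi_k}2\le\frac{\phi_k}2 .$$
A step with $\|p\|\ge\ell$ does not fail, by Lemma 3.1. A step with $\|p\|<\ell$ produces a point satisfying (2.4), by Lemma 4.1 with $\tau'=\tau_k$. Thus $D$ is safe.

If $Q_k\le1$, then $R_k\le1$, and the displayed relations hold for the first run, which has $D=0$. In that run $\sigma\|p\|^2\le m(p)<\phi_k=\sigma\ell^2$, so $\|p\|<\ell$. The remaining claims follow from Lemma 4.1. □

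This leads to our main complexity result.

**Theorem 4.3** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold, and let $K$ and $\Lambda$ be given by (1.3). Then Algorithm XRER finds an iterate satisfying (1.2) within*
$$O\left(K\,2^{-\sqrt{\log_2K}/(4400\kappa)}+\kappa+\Lambda\right) \tag{4.2}$$
*evaluations. In particular, suppose that $\chi(x)\ge\nu>0$ whenever $0<\phi(x)\le\phi_0$. Then (4.2), with $\epsilon=\nu$, bounds the number of evaluations needed to obtain $\phi_k\le\epsilon_F$.*

**Proof.** We divide $\mathcal I$ into three classes.

First consider the iterations with $R_k\ge\max[1,Q_k]$. By (3.6), Lemma 4.2 and Lemma 3.4 with $C=512$, they cost $O(\Psi(K))$ in total.

Next consider those with $Q_k>\max[1,R_k]$. Each costs $O(Q_k)$, and $Q_k^2=3\lambda_kR_k$ gives $Q_k<3\lambda_k$. While $\tau_k$ is unchanged, $Q_k$ decreases by a factor of at least $\sqrt2$ per iteration. The iterations of this class that share a value of $\lambda_k$ therefore cost $O(\lambda_k)$. The distinct values of $\lambda_k$ at least double and never exceed $2\kappa$, so the class costs $O(\kappa)$.

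The remaining iterations have $Q_k\le1$ and cost one evaluation each, so it suffices to bound $|\mathcal I|$. At most $O(\log2\kappa)$ iterations in $\mathcal I$ reduce $\tau_k$. All others halve $\phi_k$. Let
$$q_k=3072\,\kappa L\phi_k/\epsilon^2,$$
which is nonincreasing and at least $Q_k^2$ by (3.6). At most $O(\log(2\kappa K))$ of the halving iterations have $q_k>1$. Once $q_k\le1$, (4.1) shows that $q_{k+1}\le\frac12q_k^2$ whenever $\tau_k$ is not reduced. This can happen only $O(\Lambda)$ times while $\phi_k>\epsilon_F$. Finally, $\log(2\kappa K)=O(\kappa+\Psi(K))$ by (3.7). □

### 4.2 Local convergence

We verify that quadratic convergence of the iterates is preserved.

**Theorem 4.4** *Suppose that Assumptions 3.1, 4.1 and 4.2 hold and that the algorithm does not stop. Suppose also that either*

*i) $\inf_k\chi_k>0$, or*

*ii) some limit point $x^*$ satisfies $F(x^*)=0$, with $J(x^*)$ of full rank.*

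*Then $\{x_k\}$ converges Q-quadratically to a root of $F$.*

**Proof.** Assume first that $\tau_k$ is eventually constant. This holds in case i), since then $\tau_k\ge\frac12\inf_j\chi_j$. Then $\phi_k\to0$, and Lemma 4.2 gives a constant $C$ such that
$$\phi_{k+1}\le\min[\tfrac12\phi_k,C\phi_k^2]\qquad\text{and}\qquad\|x_{k+1}-x_k\|\le C\phi_k$$
for all large $k$. Thus $x_k$ converges to a root $\bar x$, and
$$\|x_{k+1}-\bar x\|\le2C\phi_{k+1}\le2C^2\kappa_{\rm J}^2\|x_k-\bar x\|^2.$$

It remains to exclude $\tau_k\to0$ in case ii). There are $\tau'>0$ and a ball $\mathcal B$ centred at $x^*$ on which the $\min[m,n]$ singular values of $J$ are at least $\tau'$, and on which $\chi\ge\tau'$ wherever $F\ne0$. The last property is immediate if $m\le n$. If $m>n$, it follows from $F(x)=J(x)(x-x^*)+o(\|x-x^*\|)$.

Let $x_k\in\mathcal B$. As in Lemma 4.2, the first step $p$ of iteration $k$ has $\|p\|<\ell$. It also has $\|J(x_k)p\|\le2\phi_k$, so the range condition gives $\|p\|\le2\phi_k/\tau'$. If $x_k+p\in\mathcal B$, $\tau_k\le\tau'$ and $\phi_k$ is small enough, Lemma 4.1 ii) gives $\phi(x_k+p)\le\frac12\phi_k$. In that case $x_{k+1}=x_k+p$.

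Now suppose that $\tau_k\to0$, and choose $k$ with $\tau_k\le\tau'$ and $x_k$ sufficiently close to $x^*$. By induction, all later steps are of the form just described. Their total length is at most $4\phi_k/\tau'$, so the iterates remain in $\mathcal B$. But then $\tau_k$ is never reduced again, a contradiction. □

### 4.3 Square systems

For nonsingular square systems, we can prescribe the whole residual vector at the end of each recursive call. This bounds the displacement of the call in advance, and leads to a larger gain.

**Assumption 4.3** *We have $m=n$ and $\|J(x)^{-1}\|\le1/\nu$ for all $x$. Moreover, for some nonsingular matrix $S$ and some $\hat\kappa\ge1$,*
$$\|Sd\|\le\|J(x)d\|\le\hat\kappa\|Sd\|\qquad\text{for all }x,d\in\mathbb R^n.$$

Under Assumption 3.1, the second part follows from the first with $S=\nu I$ and $\hat\kappa=\kappa_{\rm J}/\nu$. A better choice of $S$ removes any ill-conditioning common to all the Jacobians. The algorithm does not use $S$.

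By Hadamard's theorem (Ortega and Rheinboldt, 1970, Theorem 5.3.10), a continuously differentiable map of $\mathbb R^n$ into itself with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$. Applying the mean-value inequality to $SF^{-1}$ and to $F$, we obtain
$$\|S(x'-x)\|\le\|F(x')-F(x)\|\le\hat\kappa\|S(x'-x)\|. \tag{4.3}$$

The elementary step below is the Newton step for $F-b$. It is the minimizer of the model (2.1) for this shifted residual when $\sigma$ is small enough.

> **Algorithm 4.1: Extrapolation for square systems**
>
> For $k=0,1,\dots$, while $\phi_k>0$: run $\text{Track}(D,x_k,0)$ with $\Delta=\phi_k/(2^D+1)$ for $D=0,1,\dots$, abandoning each run at its first failure. Let $x_{k+1}$ be the output of the first completed run.
>
> **Track$(j,x,b)$** is called with $\|F(x)-b\|\le(2^j+1)\Delta$.
>
> **If $j=0$:** Evaluate at $z=x-J(x)^{-1}(F(x)-b)$. Return $z$ if $\|F(z)-b\|\le\Delta$. Otherwise declare failure.
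>
> **If $j\ge1$:**
>
> **Step 1:** Set $b'=b+\frac{2^{j-1}}{2^j+1}(F(x)-b)$ and $y=\text{Track}(j-1,x,b')$.
>
> **Step 2:** Evaluate at $\hat y=2y-x$. Let $i$ be the smallest nonnegative integer with $\|F(\hat y)-b\|\le(2^i+1)\Delta$.
>
> **Step 3:** If $i\le j-2$, return $\text{Track}(i,\hat y,b)$. Otherwise return $\text{Track}(j-1,y,b)$.

Every call meets its entry condition, because $\|F(x)-b'\|\le(2^{j-1}+1)\Delta$ and $\|b'-b\|\le2^{j-1}\Delta$. Every completed call returns $z$ with $\|F(z)-b\|\le\Delta$. Lemma 2.2 ii) also holds for Track, with the same proof.

**Lemma 4.5** *Suppose that Assumption 4.3 holds.*

*i) A completed call of Track of depth $j$ uses at most $45\cdot2^{\alpha j}$ Newton steps, where $\alpha=1-1/(500\hat\kappa^2)$.*

*ii) For every $\alpha\in(0,1)$ there are $\kappa_\alpha>1$ and $C_\alpha$, depending only on $\alpha$, such that this number is at most $C_\alpha2^{\alpha j}$ when $\hat\kappa\le\kappa_\alpha$.*

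**Proof.** i) For a completed call from $x$ to $z$ with $N$ Newton steps, let
$$v=\frac{S(z-x)}{2^j\Delta},\qquad W=45-\|v\|^2.$$
By (4.3), $\|v\|\le(2^j+2)/2^j\le3$, so $36\le W\le45$. We show by induction that $N\le2^{\alpha j}W$. This is clear for $j\le1$, so let $j\ge2$.

If the extrapolation is accepted, then, since $\alpha\ge0.99$,
$$N\le45(2^{-\alpha}+2^{-2\alpha})2^{\alpha j}\le36\cdot2^{\alpha j}.$$
If it is rejected, then $\|F(\hat y)-F(z)\|>2^{j-2}\Delta$. Using subscripts for the two subcalls, we have $S(\hat y-z)=2^{j-1}\Delta(v_1-v_2)$. Hence (4.3) gives $\|v_1-v_2\|\ge1/(2\hat\kappa)$, and
$$W_1+W_2=2\left(W-\tfrac14\|v_1-v_2\|^2\right)\le2W\left(1-\frac1{720\hat\kappa^2}\right)\le2^\alpha W.$$
Therefore $N\le2^{\alpha(j-1)}(W_1+W_2)\le2^{\alpha j}W$.

ii) Choose an integer $q\ge2$ with $2^{-\alpha}+2^{-q\alpha}\le1$, and let $\kappa_\alpha^2=1+4^{-q-1}$. In a call of depth $j\geq1$, set
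$$r=\|F(x)-b\|,\qquad d_1=S(y-x),\qquad d_2=S(F^{-1}(b)-y).$$
By (4.3), both $\|d_1\|$ and $\|d_2\|$ are at most $\frac12(r+3\Delta)$, while $\|d_1+d_2\|\ge r/\hat\kappa$. The parallelogram identity gives
$$\|F(\hat y)-b\|^2\le\hat\kappa^2\|d_1-d_2\|^2\le\hat\kappa^2(r+3\Delta)^2-r^2\le\big[\hat\kappa^2(2^j+4)^2-(2^j+1)^2\big]\Delta^2.$$
If $\hat\kappa\le\kappa_\alpha$, the right-hand side is at most $4^{j-q}\Delta^2$ for all $j\ge j_0$, where $j_0\ge q$ depends only on $q$. For such $j$ we thus have $i\le j-q$.

Let $N_j^*$ be the largest number of Newton steps in a completed call of depth at most $j$. Then $N^*_j\le2^j$ for all $j$, and $N^*_j\le N^*_{j-1}+N^*_{j-q}$ for $j\ge j_0$. Induction gives $N^*_j\le2^{j_0}2^{\alpha j}$. □

**Theorem 4.6** *Suppose that Assumptions 4.1 and 4.3 hold, and let $K$ and $\Lambda$ be given by (1.3) with $\epsilon=\nu$. Then Algorithm 4.1 obtains $\phi_k\le\epsilon_F$ within*
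$$O\left(K^{1-1/(500\hat\kappa^2)}+\Lambda\right)$$
*evaluations. If $\alpha\in(0,1)$ and $\hat\kappa\le\kappa_\alpha$, it needs $O(K^\alpha+\Lambda)$ evaluations, with a constant depending only on $\alpha$.*

**Proof.** Let $\alpha$ be the exponent in either part of Lemma 4.5. By Lemma 2.2 ii), a run of depth $D$ costs $O(2^{\alpha D})$ evaluations, whether it is completed or abandoned.

Each Newton step has length at most $2\Delta/\nu$, and so leaves $\|F(z)-b\|\le2L\Delta^2/\nu^2$. No failure can therefore occur once $\Delta\le\nu^2/(2L)$.

Let $q_k=L\phi_k/\nu^2$. If $q_k>1$, a run with $2^D\le4q_k$ is completed, and iteration $k$ costs $O(q_k^\alpha)$. Since $q_{k+1}\le\frac12q_k$, these iterations cost $O(K^\alpha)$ in total. If $q_k\le1$, the run with $D=0$ is completed in one evaluation and gives $q_{k+1}\le\frac12q_k^2$. There are $O(\Lambda)$ such iterations before $\phi_k\le\epsilon_F$. □

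## 5 Examples of slow convergence

### 5.1 The method without extrapolation

The original RER algorithm does not obey the bounds above. It accepts a step when the ratio of actual to predicted reduction is at least a constant $\eta_1\in(0,1)$. In the implementation of Bellavia et al. (2010), $\sigma$ is left unchanged when this ratio lies in $[\eta_1,\eta_2)$, for a second constant $\eta_2>\eta_1$.

Let $m=n=1$ and $b=2/\eta_1$. Choose $F$ with $F(0)=0$ such that $F'$ is smooth and 1-periodic, takes values in $[\frac12,b]$, has mean one, and equals $b$ at the integers. Then $F(x)=x$ at every integer.

Take $\sigma=b/2$. At an integer $x\ge b$, the Cauchy point and the minimizer of (2.1) are both $p=-1$. The predicted reduction is $b/2$ and the actual reduction is 1, so the ratio equals $\eta_1$. From a large integer $x_0$, the algorithm therefore takes at least $x_0-b$ iterations. This is linear in $K$, although $L$ and $\kappa=2b$ are fixed.

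### 5.2 A lower bound for all deterministic methods

We now show that $\sqrt{\log K}$ is the correct threshold for $\kappa$ in Theorem 4.3. Let $T\ge2$ be an integer, let $\rho=\sqrt{\log_2T}$, and define
$$\psi(r)=\begin{cases}\frac12r^2&\text{if }0\le r\le\rho,\\ \rho r-\frac12\rho^2&\text{if }r>\rho.\end{cases}$$
For $y\in\mathbb R^T$, let $y^-$ have components $\max[-y_l,0]$. Let $y^{(i)}$ have components $\max[y_l,0]$ for $l\ge i$ and zero components for $l<i$. In this subsection, subscripts on $y$ denote components. Set
$$h_i(y)=2i+y_i+\psi(\|y^{(i)}\|),\qquad u(y)=\|y^-\|-\min_{1\le i\le T}h_i(y),$$
$$U(x)=\min_{y\in\mathbb R^T}\ u(y)+\|y-x\|^2. \tag{5.1}$$
Let $\mathcal E_i$ be the span of the first $i$ coordinate vectors $e_1,\dots,e_i$, with $\mathcal E_0=\{0\}$.

**Lemma 5.1** *The function $U$ has a 6-Lipschitz gradient, $U(0)\le-2$, and*
$$\tfrac16\le\|\nabla U(x)\|\le3\rho\qquad\text{for all }x.$$
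*If $x\in\mathcal E_i$ with $0\le i<T$, then $\nabla U(x)\in\mathcal E_{i+1}$ and $U(x)\ge-2T-2$.*

**Proof.** *Smoothness.* The vector $\nabla h_i(y)$ is the sum of $e_i$ and the projection of $y^{(i)}$ onto the ball of radius $\rho$ centred at the origin. It is thus nonnegative and 1-Lipschitz in $y$. It follows that $u+\frac12\|\cdot\|^2$ is convex, so $G=u+\|\cdot\|^2$ is 1-strongly convex.

In terms of the convex conjugate, $U(x)=\|x\|^2-G^*(2x)$. Hence the minimizer $y=\nabla G^*(2x)$ in (5.1) is 2-Lipschitz in $x$, and $\nabla U(x)=2(x-y)$ is 6-Lipschitz. Also $U(0)\le u(0)=-2$.

The optimality condition for (5.1) reads
$$\xi\stackrel{\rm def}{=}-\nabla U(x)=2(y-x)=d+\sum_{i=1}^T\pi_i\nabla h_i(y). \tag{5.2}$$
Here the weights $\pi_i\ge0$ sum to one and vanish unless $i$ is *active*, meaning that $h_i(y)$ equals $h=\min_lh_l(y)$. The vector $-d$ is a subgradient of $\|y^-\|$. Thus $d\ge0$ and $\|d\|\le1$; moreover $d_l=0$ if $y_l>0$, and $\|d\|=1$ if $y^-\neq0$. In particular, $\|\xi\|\le2+\rho\le3\rho$.

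*The lower bound on the gradient.* All terms on the right of (5.2) are nonnegative vectors, so $\|\xi\|\ge1$ if $y^-\ne0$. Assume that $y\ge0$, and let $r_i=\|y^{(i)}\|$. For active $i$,
$$h-2i=y_i+\psi(r_i)\qquad\text{and}\qquad0\le y_i\le r_i. \tag{5.3}$$
Put the active indices with $r_i\le1$ into a group $\mathcal G_0$, and those with $2^{j-1}<r_i\le2^j$ into $\mathcal G_j$ for $j\geq1$. Let $\Pi_j$ be the total weight of $\mathcal G_j$. We claim that
$$\Big\|\sum_{i\in\mathcal G_j}\pi_i\nabla h_i(y)\Big\|\ge c_j\Pi_j,\qquad\text{where }c_0=1\text{ and }c_j=\tfrac12\min[2^{j-1},\rho]\text{ for }j\ge1. \tag{5.4}$$
By (5.3), an index in $\mathcal G_0$ has $h-2i\in[0,\frac32]$. This group therefore has at most one element, which proves (5.4) for $j=0$. For $j\ge1$, let $l$ be the largest index in $\mathcal G_j$. For each $i\in\mathcal G_j$,
$$\big\langle\nabla h_i(y),\,y^{(l)}/r_l\big\rangle\ge\min[1,\rho/r_i]\,r_l\ge\tfrac12\min[r_i,\rho]\ge c_j,$$
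and (5.4) follows.

Next we count the nonempty groups with $2^{j-1}\ge\rho$. For their elements, (5.3) gives
$$\tfrac12\le\tfrac12\rho r_i\le h-2i\le2\rho r_i.$$
The numbers $h-2i$ differ by at most $2(T-1)$, so their ratios are at most $4T$. The ratios of the corresponding $r_i$ are then at most $16T$. Hence there are at most $\log_2(16T)+2\le7\rho^2$ such groups. Summing over all nonempty groups,
$$\sum_jc_j^{-2}\le1+\tfrac{16}3+28<36.$$
The sums in (5.4) are nonnegative vectors, so $\|\xi\|^2\ge\sum_jc_j^2\Pi_j^2$. The Cauchy–Schwarz inequality now gives $1=\sum_j\Pi_j\le6\|\xi\|$.

*The subspaces $\mathcal E_i$.* Let $x\in\mathcal E_i$ and $l>i$. Then $y_l=\frac12\xi_l\ge0$. If $y_l>0$, (5.2) gives $2y_l\le\pi_l+y_l$. In all cases, therefore, $0\le y_l\le\pi_l$.

It follows that $\|y^{(i+1)}\|\le1$ and $h_{i+1}(y)\le2i+\frac72$. For $l\ge i+2$ we have $h_l(y)\ge2i+4$, so $\pi_l=0$ and thus $y_l=0$. Hence $\nabla U(x)\in\mathcal E_{i+1}$. Finally, $U(x)\ge u(y)\ge-h_{i+1}(y)\ge-2T-2$. □

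**Theorem 5.2** *Let $T\ge2$. Consider any deterministic algorithm that starts from $x_0=0$ and accesses $F$ only through evaluations of $F$ and $J$. There is a function $F:\mathbb R^{2T}\to\mathbb R$ with a 36-Lipschitz Jacobian such that*
$$\phi(x_0)\le18T,\qquad1\le\|J(x)\|\le18\sqrt{\log_2T}\quad\text{for all }x,$$
*and $\phi\ge6T$ at each of the first $T$ points evaluated.*

**Proof.** Let $F(x)=6\,[U(V^\top x)+3T+2]$, where $V$ has orthonormal columns $v_1,\dots,v_T\in\mathbb R^{2T}$. By Lemma 5.1, the stated bounds on $\phi(x_0)$ and $J$ hold for every such $V$.

We choose the columns as the algorithm runs. When it requests its $i$th point $z_i$, take $v_i$ to be a unit vector orthogonal to $z_1,\dots,z_i$ and to $v_1,\dots,v_{i-1}$. This is possible because $2i-1<2T$.

All later columns will also be orthogonal to $z_i$, so $V^\top z_i\in\mathcal E_{i-1}$. By Lemma 5.1, $F(z_i)$ and $J(z_i)$ depend only on $v_1,\dots,v_i$. The answers are therefore consistent with the final $V$. The same lemma gives $F(z_i)\ge6T$. □

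For this function $\chi\ge1$ away from the roots. With $\epsilon=1$ we have $216T\le K\le648T$, and we may take $\kappa\le18\sqrt{\log_2K}$. At least $K/648$ evaluations are thus needed merely to bring the residual below one third of its initial value.

## 6 Conclusions and perspectives

We have shown that a bound on the Jacobian, already part of the convergence theory of the RER algorithm, can be used to shorten the global phase. The extrapolated method keeps global convergence with Cauchy steps, and quadratic convergence with accurate steps at full-rank roots. For Lipschitz Jacobians and accurate steps, its global phase costs $o(K)$ evaluations whenever $\kappa=o(\sqrt{\log K})$. No deterministic method has this property on all problems once $\kappa\ge18\sqrt{\log_2K}$. For uniformly nonsingular square systems with a fixed bound on the conditioning, the saving is a power of $K$.

Several questions remain open. Our lower bound locates the threshold for $\kappa$, but does not determine the optimal complexity below it. In particular, we do not know whether a power of $K$ can be saved for underdetermined problems. The lower bound also says nothing about square systems or randomized methods. Finally, the restarts in our algorithms were chosen to simplify the analysis, and a practical implementation has yet to be designed and tested.
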